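\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\numberwithin{equation}{section}
\newcommand{\IK}{\mathcal{IK}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\rightsquigarrow}

\begin{document}
\title{Transfer of stochastic orderings between finite mixtures:
an exact answer for inverted-Kumaraswamy shapes and
undecidability for coherent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two finite mixtures that are comparable in the usual stochastic order need not
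remain so when the same two mixing distributions are applied to another type of
component. We ask when they always do, whatever the number of subpopulations.
For inverted-Kumaraswamy components that are mixed over the first shape
parameter and share the second, the answer is explicit: an ordering at the
common shape $\gamma$ always implies the ordering at a different shape $\beta$
if and only if $\beta\le1\le\gamma\le2$. Integer shapes describe parallel
systems of Lomax units that are independent and identically distributed within
each subpopulation. For general coherent systems of such units, we prove that
the question is undecidable. No algorithm can tell, given two systems, whether
every pair of mixtures ordered for the first is ordered for the second. This
remains true for one suitably chosen fixed first system, if the second ranges
over the mixed systems of one fixed order with rational signatures. All these
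results rest on a necessary and sufficient condition, namely that a quotient of
two Dirichlet series has nonnegative coefficients.
\end{abstract}

\section{Introduction}\label{sec1}

A finite mixture model (FMM) has two ingredients. The mixing distribution
describes a heterogeneous population or a random environment, and the component
family describes the item exposed to it. A stochastic comparison of two FMMs
ranks two environments for one kind of item. One would like to know what this
ranking says about other kinds. Two situations are typical.
\begin{itemize}
\item Two mixtures have been compared at one value of a common shape parameter,
but the true value may be different.
\item Two environments have been compared for one design of a system, and the
same units are now to be assembled into another design.
\end{itemize}
We say that orderings \emph{transfer} from one item to another if every pair of
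environments that is ordered for the first is also ordered for the second.

Most work on comparisons of FMMs gives sufficient conditions, often through
majorization of the parameters. Examples are \citet{AZ17}, \citet{HF18} and
\citet{BGSK25}. Coherent systems in random environments are compared by
\citet{AZB18}, \citet{HF19} and \citet{NM20}. Our starting point is the study by
\citet{BKKA23} of mixtures of inverted-Kumaraswamy ($\IK$) distributions. The
distribution $\IK(\alpha,\beta)$ of \citet{AEA17} has distribution function
\begin{equation}\label{eq:IK}
F(x;\alpha,\beta)=\bigl(1-(1+x)^{-\alpha}\bigr)^{\beta},
\qquad x>0,\ \alpha>0,\ \beta>0 .
\end{equation}
For $\beta=1$ it is the Lomax distribution. For integer $\beta$ it is the
lifetime distribution of a parallel system of $\beta$ independent Lomax units.

Theorems 3.3--3.6 of \citet{BKKA23} order mixtures over $\alpha$ under
majorization conditions, for every common shape $\beta\in(0,1)$. Their
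Counterexample 3.4 shows that such an ordering can be lost at $\beta=100$. This
raises the transfer question for shapes and, since a shape is a system size, for
system structures.

We settle both questions for the usual stochastic order, with no restriction on
the number of subpopulations.
\begin{itemize}
\item Orderings transfer from the shape $\gamma$ to a shape $\beta\ne\gamma$
exactly when $\beta\le1\le\gamma\le2$ (Theorem \ref{thm:shape}). In particular,
there is no transfer between any two distinct shapes in $(0,1)$, although
majorization treats all these shapes alike.
\item For coherent systems of conditionally independent and identically
distributed Lomax units, transfer is undecidable (Theorem \ref{thm:undec}).
Thus no finitely checkable condition on the two structures can be both necessary
and sufficient.
\item There is a single coherent system for which transfer to the mixed systems
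of one fixed order, with rational signatures, is undecidable
(Theorem \ref{thm:fixed}).
\end{itemize}
To our knowledge, these are the first undecidability results for stochastic
comparisons of mixtures or of coherent systems.

Several of our tools have a history. The separation argument behind our
criterion is that of the theory of maximal generators of integral stochastic
orders \citep{Mu97}. Dirichlet polynomials were linked to majorization by
\citet{PP13}. Our construction of zeros from many primes is in the spirit of
\citet{DH36}. Hilbert's tenth problem has been used to prove undecidability for
inequalities between graph densities \citep{HN11} and between symmetric
functions \citep{DS26}. Positivity of the coefficients of rational functions is
a classical subject \citep{SZ15}, and the device of placing the values of a
Diophantine polynomial in a power series is old \citep[see][]{DL84}; we claim no
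novelty for it. The Kruskal--Katona theorem was used to characterize system
signatures by \citet{DD15}. The main new ingredient here is
Lemma \ref{lem:real}. It shows that every integer polynomial that is positive on
the unit cube and equals one at $(1,\ldots,1)$ occurs as a factor of the
Dirichlet series of a coherent system.

Section \ref{sec2} collects definitions and the known theorems that we use.
Section \ref{sec3} describes the model. Subsection \ref{sub1} gives the general
criterion, Subsection \ref{sub2} treats a change of shape, and
Subsection \ref{sub3} treats a change of structure. Section \ref{sec4}
concludes. The longer proofs are in the Appendix.

We write $\mathbb N=\{0,1,2,\ldots\}$, $\one=(1,\ldots,1)$ and
$z^v=z_1^{v_1}\cdots z_d^{v_d}$. Survival function is abbreviated to sf. The
parts of a system are called units, to distinguish them from the components of a
mixture.

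\section{Basic definitions and prerequisites}\label{sec2}

\begin{definition}[\citealp{SS07}]
A lifetime $U$ is smaller than a lifetime $V$ in the usual stochastic order,
written $U\le_{st}V$, if $\bar F_U(x)\le\bar F_V(x)$ for all $x>0$.
\end{definition}

\begin{definition}[\citealp{Sa07}]
A coherent system $\phi$ with $K$ units is a nondecreasing map
$\{0,1\}^K\to\{0,1\}$ that depends on every coordinate. Let $f_k$ be the number
of its working states with exactly $k$ failed units. Its reliability polynomial
is
\begin{equation}\label{eq:rel}
h_\phi(u)=\sum_{k=0}^{K}f_k\,(1-u)^k u^{K-k}.
\end{equation}
A mixed system of order $K$ is given by a probability vector
$\bs=(\sigma_1,\ldots,\sigma_K)$, its signature. It fails at the $k$th unit
failure with probability $\sigma_k$. Its reliability polynomial $h_{\bs}$ is
\eqref{eq:rel} with $f_k=\binom Kk\sum_{j>k}\sigma_j$.
\end{definition}

The first lemma is a convenient form of the Kruskal--Katona theorem.

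\begin{lemma}\label{lem:KK}
Let $f_0=1$, $f_1=K$, and let $f_2,\ldots,f_A$ be positive integers, where
$A<K$. Put $f_k=0$ for $k>A$. Suppose that for every $2\le k\le A$ there are
positive integers $c$ and $m$, depending on $k$, such that
\begin{equation}\label{eq:cert}
f_k\le c\binom mk\qquad\text{and}\qquad c\binom m{k-1}\le f_{k-1}.
\end{equation}
Then \eqref{eq:rel} is the reliability polynomial of a coherent system with at
most $K$ units.
\end{lemma}

\begin{proof}
The shadow of a family of $k$-sets is the family of their $(k-1)$-subsets. The
Kruskal--Katona theorem \citep{Kr63,Ka68} states that, among families of
$k$-sets of a given size, the initial segment of the colexicographic order has
the smallest shadow, and that this shadow is again an initial segment.

By \eqref{eq:cert}, we can choose $f_k$ of the $k$-subsets of $c$ disjoint
$m$-sets, and their shadow has at most $f_{k-1}$ members. Hence the initial
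segments of lengths $f_0,\ldots,f_A$ together form a family that is closed under
taking subsets. Its singletons are $\{1\},\ldots,\{K\}$, and it does not contain
$\{1,\ldots,K\}$. Let the system work when the set of failed units belongs to
this family, and delete any irrelevant units.
\end{proof}

\begin{lemma}[Landau; see \citealp{HR15}]\label{lem:Landau}
Let $\sum_c w_c c^{-s}$ run over a set of positive numbers with finitely many
elements below any bound, and let all $w_c\ge0$. If its abscissa of convergence
$s_0$ is finite, its sum has no holomorphic extension to a neighbourhood of
$s_0$. In particular (Pringsheim), a power series with nonnegative coefficients
and radius of convergence $r\in(0,\infty)$ is singular at $r$.
\end{lemma}

Let $\mathcal H\subset\mathbb N$ be the halting set, which is computably
enumerable and undecidable.

\begin{lemma}[Davis, Putnam, Robinson and Matiyasevich; see \citealp{Ma93}]
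\label{lem:DPRM}
There is an integer polynomial $\pi(\omega,y_1,\ldots,y_d)$ such that
$\omega\in\mathcal H$ if and only if $\pi(\omega,y)=0$ for some
$y\in\mathbb N^d$.
\end{lemma}

We fix such a polynomial and write $\pi_\omega=\pi(\omega,\cdot)$. After
replacing $\pi$ by $\pi^2+(y_{d+1}-1)^2$, we may assume that $\pi_\omega(0)\ne0$
for all $\omega$.

\section{Model description and results}\label{sec3}

A \emph{profile} is a strictly increasing function $h(u)=\sum_{k\ge1}a_ku^k$ on
$[0,1]$ such that $\sum|a_k|<\infty$, $h(1)=1$, and $1-h(u)\sim C(1-u)^\kappa$
as $u\uparrow1$ for some $C,\kappa>0$. Reliability polynomials of coherent and
mixed systems are profiles. So is
\[
h_\beta(u)=1-(1-u)^\beta,\qquad\beta>0 .
\]
Let $\ba=(\alpha_1,\ldots,\alpha_n)$ have positive entries, and let
$\bp=(p_1,\ldots,p_n)$ be positive mixing proportions with sum one. We write
$R_n(h;\ba,\bp)$ for a lifetime with sf
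\begin{equation}\label{eq:model}
\bar F(x)=\sum_{i=1}^n p_i\,h\bigl((1+x)^{-\alpha_i}\bigr),\qquad x>0 .
\end{equation}
For $h=h_\beta$ this is the FMM with components $\IK(\alpha_i,\beta)$. For
$h=h_\phi$ it is the lifetime of the system $\phi$ in an environment that is in
state $i$ with probability $p_i$. In that state the units are independent with
distribution $\IK(\alpha_i,1)$.

\begin{definition}
Orderings transfer from a profile $h$ to a profile $g$, written $h\tr g$, if
\begin{equation}\label{eq:transfer}
R_n(h;\ba,\bp)\le_{st}R_n(h;\ba^*,\bp^*)\ \Longrightarrow\
R_n(g;\ba,\bp)\le_{st}R_n(g;\ba^*,\bp^*)
\end{equation}
for all $n$ and all $\ba,\bp,\ba^*,\bp^*$.
\end{definition}

Only the range of the function $(1+x)^{-1}$ matters in \eqref{eq:transfer}. The
results below therefore hold in every proportional hazards model with a
continuous baseline, and in particular for exponential units.

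\subsection{Transfer results for general profiles}\label{sub1}

To a profile $h$ we attach the Dirichlet series $D_h(s)=\sum_k a_kk^{-s}$, which
converges absolutely for $\Re s\ge0$. Factoring out its first nonzero term and
expanding a geometric series gives, for any profile $g$,
\begin{equation}\label{eq:quot}
\frac{D_g(s)}{D_h(s)}=\sum_c w_c\,c^{-s}.
\end{equation}
Here $c$ runs over a set of positive rationals with finitely many elements below
any bound. The series converges absolutely for large $\Re s$, and its
coefficients are uniquely determined by its sum.

\begin{theorem}\label{thm:crit}
For profiles $h$ and $g$, the following are equivalent:
\begin{itemize}
\item[(i)] $h\tr g$;
\item[(ii)] $g(u)=\int h(u^c)\,w(dc)$ on $[0,1]$ for some probability measure
$w$ on $(0,\infty)$;
\item[(iii)] all the coefficients $w_c$ in \eqref{eq:quot} are nonnegative.
\end{itemize}
If these conditions fail, then \eqref{eq:transfer} has a counterexample in which
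$\ba=\ba^*$ has integer entries and $\bp,\bp^*$ have rational entries.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{example}
The $2$-out-of-$3$ system has $h(u)=3u^2-2u^3$, and a single unit has $g(u)=u$.
Then
\[
\frac{D_g(s)}{D_h(s)}=\frac1{3\cdot2^{-s}-2\cdot3^{-s}}
=\sum_{j\ge0}\frac13\Bigl(\frac23\Bigr)^j
\Bigl(\frac{3^j}{2^{j+1}}\Bigr)^{-s}.
\]
So an environment that is better for this system is better for a single unit.
\end{example}

\begin{counterexample}
For the parallel system of three units and the same $g$, the quotient is
\[
\frac1{3-3\cdot2^{-s}+3^{-s}}=\frac13+\frac13\,2^{-s}-\frac19\,3^{-s}+\cdots .
\]
So an environment can be better for this system without being better for a
single unit.
\end{counterexample}

\subsection{Transfer results when the shape parameter changes}\label{sub2}

The next theorem lists all pairs of $\IK$ shapes between which orderings
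transfer.

\begin{theorem}\label{thm:shape}
Let $\beta,\gamma>0$ and $\beta\ne\gamma$. Then $h_\gamma\tr h_\beta$ if and
only if $\beta\le1\le\gamma\le2$.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

We can now say exactly when the common conclusion of Theorems 3.3--3.6 of
\citet{BKKA23} holds.

\begin{corollary}\label{cor:Laplace}
We have $R_n(h_\beta;\ba,\bp)\le_{st}R_n(h_\beta;\ba^*,\bp^*)$ for every
$\beta\in(0,1)$ if and only if
\[
\sum_i p_ie^{-\alpha_it}\le\sum_i p_i^*e^{-\alpha_i^*t}\qquad\text{for all }t>0 .
\]
For no single $\gamma\in(0,1)$ does the ordering at $\gamma$ always imply this
condition.
\end{corollary}

\begin{proof}
The condition is the ordering at shape $1$. It is sufficient by
Theorem \ref{thm:shape}, and it is necessary because we may let
$\beta\uparrow1$. The last claim says that $h_\gamma\tr h_1$ fails.
\end{proof}

\begin{counterexample}
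Take $\ba=(2,2)$, $\ba^*=(1,3)$ and $\bp=\bp^*=(1/2,1/2)$. The condition of
Corollary \ref{cor:Laplace} holds by convexity. As $x\downarrow0$, the two
distribution functions at shape $\beta$ are asymptotic to $2^\beta x^\beta$ and
$\frac12(1+3^\beta)x^\beta$. Hence the ordering holds for all $\beta\le1$ and
fails for all $\beta>1$.
\end{counterexample}

\subsection{Transfer results when the system structure changes}\label{sub3}

By Theorem \ref{thm:shape}, the only transfer between parallel systems of
different sizes is from two units to one. We now show that no such
classification exists for coherent systems. Two lemmas are needed. The first
encodes the halting set in the coefficients of a rational function.

\begin{lemma}\label{lem:code}
From $\omega\in\mathbb N$ one can compute
$P,Q\in\mathbb Z[z_1,\ldots,z_{d+1}]$ such that
\begin{itemize}
\item[(i)] $P$ and $Q$ are positive on $[0,1]^{d+1}$, and $P(\one)=Q(\one)=1$;
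\item[(ii)] all Taylor coefficients of $P/Q$ at the origin are nonnegative if
and only if $\omega\notin\mathcal H$.
\end{itemize}
\end{lemma}

The second lemma turns such polynomials into systems. It holds for any number
$d$ of variables. Given distinct odd primes $\ell_1,\ldots,\ell_d$, put
$r_j=1+1/\ell_j$ and $r=(r_1,\ldots,r_d)$. Call a positive integer $L$
\emph{admissible} for a polynomial $Q=\sum_vq_vz^v$ if $Lr^v$ is an integer
whenever $q_v\ne0$. For such an $L$ and a positive integer $N$, define
\begin{equation}\label{eq:T}
M(u)=u^{3N}\bigl(1+3N(1-u)+N^2(1-u)^2\bigr),\qquad
(\mathcal TQ)(u)=\sum_vq_v\,M\bigl(u^{Lr^v}\bigr).
\end{equation}
Replacing $u$ by $u^a$ multiplies a Dirichlet series by $a^{-s}$. Therefore
\begin{equation}\label{eq:factor}
D_{\mathcal TQ}(s)=L^{-s}D_M(s)\,Q(r_1^{-s},\ldots,r_d^{-s}).
\end{equation}

\begin{lemma}\label{lem:real}
Let $Q\in\mathbb Z[z_1,\ldots,z_d]$ be positive on $[0,1]^d$, with $Q(\one)=1$.
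There is a number $\ell_0$ with the following property. If all $\ell_j\ge\ell_0$,
$L$ is admissible, and $N$ is sufficiently large in terms of $Q$, the $\ell_j$
and $L$, then $\mathcal TQ$ is the reliability polynomial of a coherent system
with at most $4NL$ units.
\end{lemma}

Both lemmas are proved in the Appendix. They lead to our main result.

\begin{theorem}\label{thm:undec}
No algorithm decides, given two coherent systems $\phi$ and $\psi$, whether
$h_\phi\tr h_\psi$. More precisely, the pairs for which transfer fails form a
computably enumerable set, and from $\omega\in\mathbb N$ one can compute a pair
for which transfer fails if and only if $\omega\in\mathcal H$.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

For a given system, a single comparison with integer $\ba,\ba^*$ and rational
$\bp,\bp^*$ is a polynomial inequality on $[0,1]$, which Sturm's algorithm
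decides. The difficulty thus lies in the size of the counterexamples.

\begin{corollary}
No computable function of $(\phi,\psi)$ bounds, for all pairs where transfer
fails, the length in bits of the shortest counterexample to \eqref{eq:transfer}
with integer $\ba,\ba^*$ and rational $\bp,\bp^*$.
\end{corollary}

\begin{proof}
Such a counterexample exists by Theorem \ref{thm:crit}. A computable bound would
allow transfer to be decided by a finite search.
\end{proof}

Theorem \ref{thm:undec} can also be stated for plain $\IK$ mixtures, with no
reference to systems. Let $a=(a_1,\ldots,a_K)$ be an integer vector with sum one,
and let $a_k^+$ and $a_k^-$ be the positive and negative parts of $a_k$. Let
$U_a$ be the FMM that gives weight $a_k^+p_i/\|a\|_1$ to $\IK(k\alpha_i,1)$ and
weight $a_k^-p_i^*/\|a\|_1$ to $\IK(k\alpha_i^*,1)$. Define $U_a^*$ by exchanging
the starred and unstarred parameters.

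\begin{corollary}
No algorithm decides, given two integer vectors $a$ and $b$ with sum one,
whether $U_a\le_{st}U_a^*$ implies $U_b\le_{st}U_b^*$ for all $n$ and all
$\ba,\bp,\ba^*,\bp^*$.
\end{corollary}

\begin{proof}
If $h(u)=\sum a_ku^k$ is a reliability polynomial, then
$\|a\|_1(\bar F_{U_a^*}-\bar F_{U_a})$ is the difference between the sfs of
$R_n(h;\ba^*,\bp^*)$ and $R_n(h;\ba,\bp)$. Now apply Theorem \ref{thm:undec}.
\end{proof}

The systems in Theorem \ref{thm:undec} have unbounded size. When mixed systems
are allowed, a bounded size is enough.

\begin{theorem}\label{thm:fixed}
There are an integer $K$ and a coherent system $\phi$ with at most $K$ units
such that no algorithm decides, given a rational signature $\bs$ of order $K$,
whether $h_\phi\tr h_{\bs}$.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

For this $\phi$, the signatures with $h_\phi\tr h_{\bs}$ form a compact convex
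subset of $\mathbb R^K$. By Theorem \ref{thm:fixed}, it cannot be described by
finitely many polynomial inequalities with algebraic coefficients.

\section{Concluding remarks}\label{sec4}

We have studied when the usual stochastic order between two FMMs survives a
change of the component family. A change of the $\IK$ shape from $\gamma$ to
$\beta\ne\gamma$ preserves every ordering exactly when $\beta\le1\le\gamma\le2$.
For a change of coherent structure there is an exact criterion, but it consists
of infinitely many inequalities, and no algorithm can check it in general.
Effective characterizations must therefore be confined to special classes of
systems.

The systems built in Lemma \ref{lem:real} are very large, and we do not know the
smallest possible $K$ in Theorem \ref{thm:fixed}. Our proofs use an unrestricted
number of subpopulations and say nothing about transfer for a fixed $n$. They
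also use the linearity of the usual stochastic order in the mixing distribution.
The corresponding questions for the hazard rate, reversed hazard rate and
likelihood ratio orders are not settled here.

\appendix
\section{Appendix}

\subsection*{Proof of Theorem \ref{thm:crit}}

Put $H(t)=h(e^{-t})$ and $G(t)=g(e^{-t})$. Termwise integration gives
\begin{equation}\label{eq:Mellin}
\int_0^\infty t^{s-1}H(t)\,dt=\Gamma(s)D_h(s),\qquad\Re s>0,
\end{equation}
and likewise for $G$. In particular, $D_h(s)>0$ for real $s>0$.

\medskip\noindent
\emph{(ii) implies (i).} The hypothesis of \eqref{eq:transfer} says that
$\sum p_ih(u^{\alpha_i})\le\sum p_i^*h(u^{\alpha_i^*})$ for all $u\in(0,1)$.
Replace $u$ by $u^c$ and integrate with respect to $w$.

\medskip\noindent
\emph{(ii) implies (iii).} By \eqref{eq:Mellin} and Tonelli's theorem,
$D_g(s)=D_h(s)\int c^{-s}w(dc)$ for real $s>0$. The integral is therefore
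finite, and the identity extends to $\Re s>0$. For large real $s_1$, the finite
signed measures $c^{-s_1}w(dc)$ and $\sum w_cc^{-s_1}\delta_c$ thus have the same
Fourier transform in the variable $\log c$. They are equal, so all $w_c\ge0$.

\medskip\noindent
\emph{(iii) implies (ii).} The quotient $D_g/D_h$ is holomorphic near every real
$s>0$. By Lemma \ref{lem:Landau}, the series in \eqref{eq:quot} converges for
$\Re s>0$, and $D_g(s)=D_h(s)\sum w_cc^{-s}$ there. Letting $s\downarrow0$ gives
$\sum w_c=1$. Comparing coefficients in this absolutely convergent product gives
$g(u)=\sum w_ch(u^c)$.

\medskip\noindent
It remains to prove (ii) under the assumption that \eqref{eq:transfer} has no
counterexample of the special form in the theorem. This gives both the last
assertion and the implication from (i) to (ii).

Let $S$ be a finite set of at least two positive rationals. We claim that
$(G(a))_{a\in S}$ lies in the closed convex cone generated by $\pm\one$ and the
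vectors $(H(ca))_{a\in S}$, $c>0$. If not, separation gives $\nu\in\mathbb R^S$
with
\begin{equation}\label{eq:sep}
\sum_a\nu_a=0,\qquad\sum_a\nu_aH(ca)\ge0\quad(c>0),\qquad\sum_a\nu_aG(a)<0 .
\end{equation}
We may take $\nu$ rational. Indeed, let $a_-$ and $a_+$ be the least and
greatest elements of $S$, and let $\nu'$ be rational with sum zero and
$\|\nu'-\nu\|_1\le\varepsilon$. Since $H$ is decreasing,
\[
\Bigl|\sum_a(\nu'_a-\nu_a)H(ca)\Bigr|\le\varepsilon\,\bigl(H(ca_-)-H(ca_+)\bigr).
\]
So $\nu'+\varepsilon(\delta_{a_-}-\delta_{a_+})$ satisfies \eqref{eq:sep} for
small rational $\varepsilon>0$. Now let $\ba=\ba^*$ list the elements of $S$
multiplied by a common denominator. Let $\bp$ be uniform, and let $\bp^*-\bp$ be
a small positive rational multiple of $\nu$. This is a counterexample of the
special form, and the claim follows.

For $a<b$, put $\Delta_{a,b}(c)=H(ca)-H(cb)>0$. Letting $S$ exhaust the positive
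rationals, we obtain finite nonnegative measures $w^{(m)}$ on $(0,\infty)$ such
that
\begin{equation}\label{eq:conv}
\int\Delta_{a,b}\,dw^{(m)}\longrightarrow G(a)-G(b)\le1
\qquad\text{for all rational }0<a<b .
\end{equation}
These measures are uniformly bounded on each compact subset of $(0,\infty)$.
Along a subsequence they converge vaguely to a measure $w$.

No part of the integral in \eqref{eq:conv} escapes to $0$ or $\infty$. As
$t\to\infty$, $H(t)$ is asymptotic to the first nonzero term $a_ke^{-kt}$. As
$t\to0$, $1-H(t)\sim Ct^\kappa$. Hence, for rational $B>b$,
\[
\lim_{c\to\infty}\frac{\Delta_{a,b}(c)}{\Delta_{a/2,b}(c)}=0,\qquad
\lim_{c\to0}\frac{\Delta_{a,b}(c)}{\Delta_{a,B}(c)}
=\frac{b^\kappa-a^\kappa}{B^\kappa-a^\kappa}.
\]
Given $\varepsilon>0$, we can therefore choose $B$ so that
$\Delta_{a,b}\le\varepsilon(\Delta_{a/2,b}+\Delta_{a,B})$ outside a compact set.
By \eqref{eq:conv}, the integrals of $\Delta_{a,b}$ outside that set have upper
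limit at most $2\varepsilon$. It follows that
$G(a)-G(b)=\int\Delta_{a,b}\,dw$.

Monotone convergence as $b\to\infty$ gives $G(a)=\int H(ca)\,w(dc)$ for rational
$a>0$. Letting $a\to0$ shows that $w$ is a probability measure. By continuity
the identity holds for all $a>0$, which is (ii). \qed

\subsection*{Proof of Theorem \ref{thm:shape}}

Put $b_k(\beta)=\prod_{j=1}^{k-1}(1-\beta/j)$ for $k\ge1$. Then
\begin{equation}\label{eq:b}
\sum_{k\ge1}b_k(\beta)u^{k-1}=(1-u)^{\beta-1},\qquad
\lim_{k\to\infty}k^\beta b_k(\beta)=\frac1{\Gamma(1-\beta)},
\end{equation}
where the limit is zero for integer $\beta$. Also
$D_{h_\beta}(s)=\beta\sum_kb_k(\beta)k^{-s-1}$. Define $v_1=1,v_2,v_3,\ldots$
recursively by
\begin{equation}\label{eq:v}
b_k(\beta)=\sum_{i\mid k}b_{k/i}(\gamma)\,v_i .
\end{equation}
The coefficients in \eqref{eq:quot} are $w_k=\beta v_k/(\gamma k)$. By
Theorem \ref{thm:crit}, $h_\gamma\tr h_\beta$ if and only if all $v_k\ge0$.

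If $\beta\le1\le\gamma\le2$, then $b_k(\beta)\ge0$ for all $k$ and
$b_k(\gamma)\le0$ for $k\ge2$. Induction in \eqref{eq:v} gives $v_k\ge0$.

Conversely, suppose that all $v_k\ge0$. For a prime $q$ we have
$v_q=b_q(\beta)-b_q(\gamma)$. In particular,
\[
v_2=\gamma-\beta,\qquad v_3=\tfrac12(\gamma-\beta)(3-\beta-\gamma).
\]
Hence $\beta<\gamma<3$ and $\beta<3/2$. By \eqref{eq:b},
$q^\beta v_q\to1/\Gamma(1-\beta)$ along the primes. This limit is negative for
$1<\beta<3/2$, so $\beta\le1$. Two cases remain to be excluded.

\medskip\noindent
\emph{Case 1: $2<\gamma<3$.} Here $b_k(\gamma)>0$ for $k\ge3$, and
$\sum_kb_k(\gamma)=0$ by \eqref{eq:b}. For $i\in\{1,3\}$ put
\[
A_i(z)=\sum_{j\ge0}b_{i2^j}(\gamma)z^j,\qquad
C_i(z)=\sum_{j\ge0}b_{i2^j}(\beta)z^j,\qquad
V_i(z)=\sum_{j\ge0}v_{i2^j}z^j .
\]
The series $A_i$ and $C_i$ converge in the unit disc. By \eqref{eq:v},
$C_1=A_1V_1$ and $C_3=A_1V_3+A_3V_1$, so
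\[
V_3=\frac{C_3A_1-C_1A_3}{A_1^2}.
\]
We have $A_1(0)=1$. Also $A_1(1)<0$, because $A_1(1)$ arises from
$\sum_kb_k(\gamma)=0$ by omitting positive terms. Let $z_0\in(0,1)$ be the least
positive zero of $A_1$. By Lemma \ref{lem:Landau}, the series $V_3$ converges on
$[0,z_0)$, so the numerator above is nonnegative there. But its value at $z_0$ is
$-C_1(z_0)A_3(z_0)<0$, a contradiction.

\medskip\noindent
\emph{Case 2: $\beta<\gamma<1$.} Now $0<b_k(\gamma)\le1$ for all $k$. Fix $k$,
and let $q>k$ be prime. Then \eqref{eq:v} gives
\[
b_{kq}(\beta)=\sum_{i\mid k}b_{k/i}(\gamma)\,v_{iq}
+\sum_{i\mid k}b_{kq/i}(\gamma)\,v_i .
\]
Multiply by $\Gamma(1-\beta)q^\beta$ and let $q\to\infty$. The left side tends to
$k^{-\beta}$, and the last sum contributes nothing because $\gamma>\beta$. By
induction on $k$, the limits
$\tilde v_k=\lim_q\Gamma(1-\beta)q^\beta v_{kq}\ge0$ exist, and
\begin{equation}\label{eq:vt}
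k^{-\beta}=\sum_{i\mid k}b_{k/i}(\gamma)\,\tilde v_i .
\end{equation}
In particular, $0\le\tilde v_k\le1$.

Let $S$ be a finite set of primes, and let $\langle S\rangle$ be the set of
positive integers with all prime factors in $S$. Let $\Omega(k)$ count the prime
factors of $k$ with multiplicity, and put
$B_S(z)=\sum_{k\in\langle S\rangle}b_k(\gamma)z^{\Omega(k)}$. For $|z|<1$,
\eqref{eq:vt} gives the absolutely convergent factorization
\[
\prod_{q\in S}(1-zq^{-\beta})^{-1}
=B_S(z)\sum_{k\in\langle S\rangle}\tilde v_kz^{\Omega(k)} .
\]
So $B_S$ has no zero in the open unit disc.

On the other hand, write $b_k(\gamma)=c\,k^{-\gamma}(1+\varepsilon_k)$, where
$\varepsilon_k\to0$ and $c=1/\Gamma(1-\gamma)\in(0,1)$. Since $b_1(\gamma)=1$,
\[
\Bigl|B_S(z)-(1-c)-c\prod_{q\in S}(1-zq^{-\gamma})^{-1}\Bigr|
\le\sup_{k\ge\min S}|\varepsilon_k|\;\prod_{q\in S}(1-|z|q^{-\gamma})^{-1}.
\]
The sum of $q^{-\gamma}$ over all primes diverges. We can thus choose a sequence
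of sets $S$ with $\min S\to\infty$ and
$\Lambda_S=\sum_{q\in S}q^{-\gamma}\to\infty$. Along this sequence,
\[
B_S(\zeta/\Lambda_S)\longrightarrow1-c+ce^\zeta
\]
locally uniformly in $\zeta\in\mathbb C$. The limit is nonconstant, and it has
zeros because $c\ne1$. By Hurwitz's theorem, $B_S$ eventually has a zero in the
unit disc. This contradiction completes the proof. \qed

\subsection*{Proof of Lemma \ref{lem:code}}

Let $J=2\deg\pi+1$, which does not depend on $\omega$. For
$z=(z_1,\ldots,z_d)$ define
\begin{equation}\label{eq:W}
W=2^d+1+\sum_{v\in\mathbb N^d}\bigl(\pi_\omega(v)^2-1\bigr)(z/2)^v,\qquad
Q_0=\prod_{j=1}^d(2-z_j)^J,\qquad P_0=Q_0W .
\end{equation}
The constant term of $W$ is positive. Since $\pi_\omega(0)\ne0$, all coefficients
of $W$ are nonnegative exactly when $\omega\notin\mathcal H$. On $[0,1]^d$ we
have $\sum_v(z/2)^v\le2^d$, so $W\ge1$ and $P_0\ge1$ there.

For $i\ge0$, the series $(1-y)^{i+1}\sum_{k\ge0}k^iy^k$ is an integer polynomial
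of degree at most $i$. Hence $(2-y)^J\sum_kk^i(y/2)^k$ is an integer polynomial
of degree less than $J$ whenever $i<J$. It follows that $P_0$ is an integer
polynomial of degree at most $J$ in each variable, computable from $\omega$.

The coefficient of $(z/2)^v$ in $1/Q_0$ is
\[
2^{-Jd}\prod_j\binom{v_j+J-1}{J-1}\ge
\bigl(2^J(J-1)!\bigr)^{-d}\prod_j(v_j+1)^{J-1}.
\]
Let $\|\pi_\omega\|_1$ be the sum of the absolute values of the coefficients of
$\pi_\omega$, and put $T=(2^J(J-1)!)^d(\|\pi_\omega\|_1^2+2^d)$. Then
$1/Q_0-W/T$ has nonnegative coefficients. With $y=z_{d+1}$, set
\[
P=(1-y)P_0+y,\qquad Q=\bigl(T-(T-1)y\bigr)Q_0 .
\]
These polynomials satisfy (i). Moreover,
\[
\frac PQ=\frac WT+\frac{y}{T-(T-1)y}\Bigl(\frac1{Q_0}-\frac WT\Bigr).
\]
The second summand is divisible by $y$ and has nonnegative coefficients. The
first does not involve $y$. This proves (ii). \qed

\subsection*{Proof of Lemma \ref{lem:real}}

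Throughout, $v$ runs over the exponents with $q_v\ne0$. These include $v=0$,
since $q_0=Q(0)\ge1$. Put
\[
A=NL,\quad K=4A,\quad L_v=Lr^v,\quad\rho_v=4-3r^v,\quad
A_v=K-3NL_v=\rho_vA,\quad\tau_v=r^v/\rho_v .
\]
Thus $\rho_0=1$, and $\rho_v<1$ for $v\ne0$. Take $\ell_0$ so large that all
$\rho_v\ge1/2$, and let $N\ge5$. Then $A_v\ge2L_v$, so $\deg\mathcal TQ\le K$.

Write $\mathcal TQ$ in the form \eqref{eq:rel}. With $u=1/(1+y)$ we have
$\sum_kf_ky^k=(1+y)^K(\mathcal TQ)(u)$ and $1-u^a=y\sum_{i=1}^au^i$. Hence
$f_k=\sum_vq_vf_{v,k}$, where
\begin{equation}\label{eq:f}
f_{v,k}=\binom{A_v}k+3N\sum_{i=1}^{L_v}\binom{A_v-i}{k-1}
+N^2\sum_{i,j=1}^{L_v}\binom{A_v-i-j}{k-2}.
\end{equation}
In particular,
\begin{equation}\label{eq:ends}
f_{v,0}=1,\qquad f_{v,1}=K,\qquad f_{v,k}=0\quad(k>A_v).
\end{equation}
So the $f_k$ are integers, $f_0=1$, $f_1=K$, and $f_k=0$ for $k>A$. By
Lemma \ref{lem:KK}, it suffices to prove that $f_k>0$ and that \eqref{eq:cert}
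holds for $2\le k\le A$. We shall always obtain $m<K$.

\medskip\noindent
\emph{Step 1: fixed $k$.} By \eqref{eq:f}, as $N\to\infty$ with everything else
fixed,
\begin{equation}\label{eq:limit}
\frac{k!\,f_k}{A^k}\longrightarrow(k+1)^2E_k,\qquad
E_k=\sum_vq_v\,\rho_v^k\,\theta_{v,k},
\end{equation}
where
\[
\theta_{v,k}=\frac{1+3k\tau_v+k(k-1)\tau_v^2}{(k+1)^2}
=\tau_v^2+\frac{3\tau_v(1-\tau_v)}{k+1}+\frac{(\tau_v-1)(2\tau_v-1)}{(k+1)^2}.
\]
The numbers $E_k$ do not depend on $L$ or $N$. We claim that, if $\ell_0$ is
large, then all $E_k$ are positive and the sequence
$\lambda_k=((k+1)^2E_k)^{1/k}$, $k\ge1$, is strictly decreasing.

In proving this claim, $o(1)$ refers to $\ell_0\to\infty$, uniformly in $k\ge1$
and in the primes $\ell_j\ge\ell_0$. Since $\tau_v=1+o(1)$, we have
\[
\theta_{v,k}=1+o(1),\qquad k\,|\theta_{v,k}-\theta_{v,k-1}|=o(1).
\]
Also $\log\rho_v=-(3+o(1))\sum_jv_j/\ell_j$, and
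$\sup_{y\ge0}|e^{-(1+\delta)y}-e^{-y}|\to0$ as $\delta\to0$. Hence
\[
E_k=Q\bigl(e^{-3k/\ell_1},\ldots,e^{-3k/\ell_d}\bigr)+o(1).
\]
Since $k\rho^{k-1}(1-\rho)\le1$ for $0\le\rho\le1$, we also have
$k|E_k-E_{k-1}|\le\sum_v|q_v|+o(1)$.

The polynomial $Q$ is bounded away from zero on the cube. So for large $\ell_0$
the numbers $\eta_k=\log E_k$ are defined, and
\[
|\eta_k|\le C,\qquad k\,|\eta_k-\eta_{k-1}|\le C,
\]
with $C$ depending only on $Q$. For each fixed $k$ we have $\eta_k\to0$ as
$\ell_0\to\infty$, because $Q(\one)=1$. For $k\ge2$,
\[
k(k-1)\log\frac{\lambda_{k-1}}{\lambda_k}
=2\log\frac{k+1}{(1+1/k)^k}+\eta_k-k(\eta_k-\eta_{k-1}).
\]
The first term on the right exceeds $2\log((k+1)/e)>0$. The right side is
therefore positive when $k+1>e^{C+1}$. For the finitely many remaining $k$, it is
positive once $\ell_0$ is large enough. This proves the claim and fixes
$\ell_0$.

From now on the primes and $L$ are fixed. Given $k\ge2$, choose
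$\lambda\in(\lambda_k,\lambda_{k-1})$ and put $m=\lfloor\lambda A\rfloor$. By
\eqref{eq:limit}, for all large $N$ we have $f_k>0$, and \eqref{eq:cert} holds
with $c=1$. Since $f_1=4A$, we have $\lambda_1=4$, and so $m<K$.

\medskip\noindent
\emph{Step 2: large $k$, uniformly in $N$.} Constants in this step may depend on
$Q$, the primes and $L$, but not on $N$ or $k$. For $2\le k\le A$ put
\[
Y_k=f_k\Big/\binom Ak,\qquad Y_k^0=f_{0,k}\Big/\binom Ak .
\]
The term $i=j=1$ of the double sum in \eqref{eq:f} gives $Y_k^0\ge k(k-1)/L^2$.
Every binomial coefficient in $f_{0,k}$ has the form $\binom{A-b}{k-a}$ with
$0\le a\le2$ and $b\ge a$. For $3\le k\le A$ it satisfies
\[
\binom{A-b}{k-a}\le\frac{A-k+1}{k-2}\binom{A-b}{k-1-a}.
\]
Hence $Y_k^0\le\frac k{k-2}Y_{k-1}^0$. For $v\ne0$, using $NL_v=\tau_vA_v$ in
\eqref{eq:f}, we get
\[
0\le f_{v,k}\le(1+3\tau_vk+\tau_v^2k^2)\binom{A_v}k
\le(1+3\tau_vk+\tau_v^2k^2)\,\rho_v^k\binom Ak .
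\]
Thus $Y_k=q_0Y_k^0(1+O(\rho^k))$ for a constant $\rho<1$. Consequently there is
$k_0\ge5$, independent of $N$, such that
\begin{equation}\label{eq:Y}
Y_{k-1}\ge\frac{k^2}{2L^2},\qquad0<Y_k\le\Bigl(1+\frac3k\Bigr)Y_{k-1}
\qquad(k_0\le k\le A).
\end{equation}

For such $k$, put $t=A-k+1\ge1$ and $m=A+\lceil5t/k\rceil\le2A<K$. Let
\[
X=f_{k-1}\Big/\binom m{k-1},\qquad X'=f_k\Big/\binom mk .
\]
We show that $X-X'\ge1$ if $k_0$ is large enough. Then $c=\lceil X'\rceil$
satisfies \eqref{eq:cert}.

Suppose first that $5t>k$. Then $5t/k\le m-A\le10t/k$, so
\[
\frac{X'}X=\frac{Y_k}{Y_{k-1}}\cdot\frac t{t+m-A}\le\frac{k+3}{k+5},\qquad
\frac{Y_{k-1}}X=\prod_{i=0}^{k-2}\Bigl(1+\frac{m-A}{A-i}\Bigr)\le e^{10}.
\]
Hence $X-X'\ge2e^{-10}Y_{k-1}/(k+5)$.

Suppose next that $5t\le k$. Then $m=A+1=k+t$, and
\[
X-X'=\frac{(t+1)Y_{k-1}-tY_k}{k+t}\ge\frac{1-3t/k}{k+t}\,Y_{k-1}
\ge\frac{Y_{k-1}}{3k}.
\]
By \eqref{eq:Y}, both lower bounds are at least one after $k_0$ has been
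enlarged, still independently of $N$.

\medskip\noindent
Finally, take $N$ so large that Step 1 applies to all $2\le k<k_0$.
Lemma \ref{lem:KK} then gives the required system. \qed

\medskip
We record one consequence of this proof. Since $m<K$ in every case,
\eqref{eq:cert} gives $f_k/f_{k-1}\le(m-k+1)/k<(K-k+1)/k$. Therefore
\begin{equation}\label{eq:strict}
1=f_1\Big/\binom K1>f_2\Big/\binom K2>\cdots>f_A\Big/\binom KA>0 .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:undec}}

By Theorem \ref{thm:crit}, transfer fails exactly when there is a counterexample
with integer $\ba=\ba^*$ and rational mixing proportions. Each candidate can be
tested by Sturm's algorithm. So the failing pairs are computably enumerable.

Given $\omega$, compute $P$ and $Q$ as in Lemma \ref{lem:code}. Apply
Lemma \ref{lem:real}, in $d+1$ variables, to both polynomials. It gives one
common choice of the primes, $L$ and $N$ for which $\mathcal TQ=h_\phi$ and
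$\mathcal TP=h_\psi$ for some coherent systems $\phi$ and $\psi$. Such data can
be found by enumerating all choices and all pairs of systems until these two
polynomial identities hold.

Write $P/Q=\sum_v\xi_vz^v$ near the origin. By \eqref{eq:factor}, for large
$\Re s$,
\[
\frac{D_{h_\psi}(s)}{D_{h_\phi}(s)}
=\frac PQ\bigl(r_1^{-s},\ldots,r_{d+1}^{-s}\bigr)=\sum_v\xi_v\,(r^v)^{-s}.
\]
The numbers $r^v$ are pairwise distinct. Indeed, suppose that
$\prod_jr_j^{e_j}=1$ with integers $e_j$ that are not all zero, and let $\ell_j$
be the largest of the primes with $e_j\ne0$. It does not divide $\ell_j+1$, nor
does it divide $\ell_i$ or $\ell_i+1$ for a smaller odd prime $\ell_i$. So it
occurs in the product with exponent $-e_j\ne0$, which is impossible.

The coefficients in \eqref{eq:quot} are therefore exactly the $\xi_v$. By
Theorem \ref{thm:crit} and Lemma \ref{lem:code}, $h_\phi\tr h_\psi$ if and only
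if $\omega\notin\mathcal H$. \qed

\subsection*{Proof of Theorem \ref{thm:fixed}}

The polynomial $Q_0$ in \eqref{eq:W} does not depend on $\omega$, and it
satisfies the hypotheses of Lemma \ref{lem:real}. Fix the primes, $L$ and $N$ as
in the proof of that lemma. Put $A=NL$ and $K=4A$, and let $\phi$ be a coherent
system with $h_\phi=\mathcal TQ_0$. The coefficients $f_k$ of $\mathcal TQ_0$ in
the form \eqref{eq:rel} satisfy \eqref{eq:strict}.

Given $\omega$, put $\tilde P=P_0-P_0(\one)Q_0$. Every monomial of $\tilde P$
occurs in $Q_0$, so $L$ is admissible for $\tilde P$ and \eqref{eq:f} applies to
it. Since $\tilde P(\one)=0$, \eqref{eq:ends} shows that the coefficients
$\tilde f_k$ of $\mathcal T\tilde P$ in the form \eqref{eq:rel} vanish for
$k=0,1$ and for $k>A$.

By \eqref{eq:strict}, we can compute a rational $\varepsilon>0$ with
$\varepsilon P_0(\one)\le1$ such that the sequence
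\[
(f_k+\varepsilon\tilde f_k)\Big/\binom Kk,\qquad0\le k\le K,
\]
is nonincreasing from $1$ to $0$. Its successive decrements form a rational
signature $\bs$ of order $K$ with
$h_{\bs}=\mathcal T(Q_0+\varepsilon\tilde P)$. By \eqref{eq:factor},
\[
\frac{D_{h_{\bs}}(s)}{D_{h_\phi}(s)}
=1-\varepsilon P_0(\one)+\varepsilon\,W(r_1^{-s},\ldots,r_d^{-s}).
\]
The constant term is positive, and the numbers $r^v$ are distinct. So all
coefficients of this series are nonnegative if and only if
$\omega\notin\mathcal H$. By Theorem \ref{thm:crit}, an algorithm deciding
$h_\phi\tr h_{\bs}$ would decide $\mathcal H$. \qed

\end{document}
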